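\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\wapp}{\overline{\app}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Trichotomy for Sparse Approximation in Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can an element of a finitely generated semigroup in $\R^m$ be approximated using only $k$ of the generators? Kuhlmann, Oertel, and Weismantel bounded this error for simplicial cones in terms of the size of the generators, and left general cones open. We show that for every cone and every norm the error is $O(m\rho\,k^{-1/m})$, provided that the generators of length at most $\rho$ span the cone. The other generators may be arbitrarily long and arbitrarily many. For all $k\geq m\geq2$, this bound is optimal up to an absolute constant. We also determine the worst-case rate for each rational cone: it is $k^{-(1+o(1))k/m}$ for the whole space, $\Theta(2^{-k/m})$ for a half-space, and $\Theta(k^{-1/m})$ for every other full-dimensional cone. If all generators have bounded length, the error decays exponentially in every cone, and the approximation can be chosen with no loss in a linear objective.

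\medskip
\noindent\textbf{Keywords:} Integer Programming, Sparse Solutions, Affine Semigroups, Approximate Carath\'eodory Theorems
\end{abstract}

\section{Introduction}

By Carath\'eodory's theorem, a feasible system $Ax=b$, $x\geq0$, with $m$ equations has a solution with at most $m$ non-zero entries. Once $x$ has to be integral, no function of $m$ bounds the number of non-zero entries that may be needed. Kuhlmann, Oertel, and Weismantel \cite{KOW} therefore proposed to prescribe this number and to ask by how much the equations must then be violated.

To state the problem formally, fix a norm $\|\cdot\|$ on $\R^m$. For $A=(a_1,\ldots,a_n)\in\R^{m\times n}$, let $S(A):=A\Z^n_{\geq0}$ be the semigroup and $\pos A:=A\R^n_{\geq0}$ the cone generated by the columns. For $k\geq m$, put
\[
\app_k(A):=\sup_{b\in S(A)}\ \inf\left\{\|Ay-b\| : y\in\Z^n_{\geq0},\ |\supp(y)|\leq k\right\}.
\]
For a single row with entries $0<a_1\leq\cdots\leq a_n$, it is shown in \cite{KOW} that $\app_k(A)\leq2^{1-k}a_1$, and that this is tight up to a factor of two. Only the shortest generator appears in this bound. We want to know what happens for several rows.

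We distinguish two lengths:
\[
\mu(A):=\max_{i\in[n]}\|a_i\|,\qquad
\rho(A):=\min\bigl\{t\geq0 : \pos\{a_i:\|a_i\|\leq t\}=\pos A\bigr\},
\]
where $[n]:=\{1,\ldots,n\}$. In the example above, $\rho(A)=a_1$ and $\mu(A)=a_n$. For a pointed cone, $\rho(A)$ depends only on the shortest generator of each extreme ray. Carath\'eodory's theorem and rounding give $\app_m(A)\leq m\rho(A)$. The question is whether a larger budget $k$ drives the error to zero on this scale, whatever the remaining generators are, and if so, how fast.

The same question can be asked for one cone at a time. Let $R\in\Z^{m\times r}$ have full row rank. An \emph{extension} of $R$ is a rational matrix $A$ that contains the columns of $R$ and satisfies $\pos A=\pos R$. Clearing denominators turns an extension into an integer matrix, so allowing rational entries only fixes the scale. Define
\[
\wapp_k(R):=\sup\{\app_k(A) : A\text{ is an extension of }R\}.
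\]

\subsection{Related literature}

The closest earlier work is \cite{KOW}. Besides lattices, cones equal to $\R^m$, and single rows, it treats integer matrices whose cone is generated by an invertible submatrix $B$. In the norm with unit ball $P(B):=B[-1,1]^m$, Theorem~6 of \cite{KOW} gives
\begin{equation}\label{eq:KOW}
\app_k(A)=O\left(m\,2^{-k/m}\bigl(\mu(A)\,|\det B|\bigr)^{\frac{m-1}{m}}\right).
\end{equation}
The proof relies on this fixed basis, and non-simplicial pointed cones are left open there. For $m\geq2$, the bound also says nothing about $\wapp_k(B)$, since both $\mu$ and the determinant after clearing denominators are unbounded over the extensions of $B$. In the other direction, \cite[Proposition~3]{KOW} gives planar instances with error of order $k^{-1/2}$.

Exact representations have been studied for longer. Eisenbrand and Shmonin \cite{ES} showed that $O(m\log(2m\|A\|_\infty))$ columns suffice for an integer matrix. Refinements and versions for optimal solutions appear in \cite{ADEOW,AAJO}. For lattices, sharper bounds come from prime factorizations \cite{AADO,DL}. If the columns form a Hilbert basis of a pointed cone, $O(m)$ of them suffice \cite{CFS}.

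On the algorithmic side, Brinkop, Chen, Chen, Jansen, and Zhang \cite{BCCJZ} compute, for fixed $m$ and $\varepsilon$, integer solutions that violate the equations by at most $\varepsilon\|A\|_\infty$. Their algorithm allows an objective and bounds on the variables. Its error is measured on the scale $\mu(A)$, which can be exponentially larger than $\rho(A)$.

\subsection{Contributions}

Our main bound, Theorem~\ref{thm:main}, holds for every real matrix, every norm, and every $k\geq m$:
\[
\app_k(A)\leq C\,m\,k^{-1/m}\rho(A),
\]
where $C$ is an absolute constant. In the simplicial setting of \eqref{eq:KOW}, the bound becomes $C\,k^{-1/m}$. Both versions are optimal up to the value of $C$, simultaneously for all $k\geq m\geq2$.

We then determine the rate for each individual cone. Theorem~\ref{thm:trichotomy} states that, as $k\to\infty$,
\[
\wapp_k(R)=
\begin{cases}
k^{-(1+o(1))k/m}&\text{if }\pos R=\R^m,\\
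\Theta(2^{-k/m})&\text{if }\pos R\text{ is a half-space},\\
\Theta(k^{-1/m})&\text{otherwise.}
\end{cases}
\]
Thus the exponential decay for a single row is due to the fact that a ray in $\R$ is a half-space. As soon as a cone has two facets, the decay is polynomial, with an exponent that does not depend on the shape of the cone.

The proof of the main bound uses an approximate integer Carath\'eodory theorem for arbitrary cones on the scale $\mu(A)$. Theorem~\ref{thm:bounded} gives the error $O(m^2k\,2^{-k/m}\mu(A))$ with no loss in a linear objective. We apply it to an auxiliary semigroup in dimension $2m^2$. The cone of that semigroup need not be simplicial even when $\pos A$ is.

We derive three consequences. For every cone with at least two facets, the number of generators needed for accuracy $\varepsilon$ is $\Theta(\min\{\varepsilon^{-m},\log(\mu/\varepsilon)\})$ in the worst case. For integer matrices, there is a bound on exact representations that depends only on $m$ and $\rho(A)$. Finally, for fixed $m$ and $\varepsilon$, a feasible integer program in standard form can be solved up to a violation of $\varepsilon\rho(A)$ in polynomial time. The lower bound constructions are collected in Section~\ref{s:lower}.

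\section{Whole Spaces and Half-Spaces}\label{s:fast}

In this section, $R\in\Z^{m\times r}$ has full row rank and $\Lambda:=R\Z^r$. We use the following standard fact. If finitely many rational vectors positively span a linear subspace, then the semigroup they generate is a lattice. Indeed, for each generator $a$ the semigroup contains $-La$ for some integer $L\geq1$, and hence it contains $-a=-La+(L-1)a$.

Let $Q_l$ be the product of the first $l$ primes, with $Q_0:=1$.

\begin{theorem}\label{thm:space}
Let $\pos R=\R^m$ and $k\geq r+m$. In the Euclidean norm,
\[
\wapp_k(R)\leq\frac{8m^3\det\Lambda}{Q_{\lfloor(k-r)/m\rfloor-1}}.
\]
\end{theorem}

We count prime factors as in \cite{AADO,DL}, but we do so in the dual lattice. The link to distances is a theorem of H{\aa}stad \cite{Hastad}: if $\Gamma\subseteq\R^m$ is a lattice of full rank and $b\notin\Gamma$, then some non-zero vector $\chi$ of the dual lattice $\Gamma^*$ satisfies
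\begin{equation}\label{eq:hastad}
\frac{\dist(\chi^\top b,\Z)}{\|\chi\|_2}\geq\frac{\dist(b,\Gamma)}{6m^2+1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Let $A$ be an extension of $R$, and let $I$ index $s\geq m$ columns outside $R$. Together with $R$, these columns generate the lattice $\Gamma_I:=\Lambda+\sum_{i\in I}\Z a_i$ as a semigroup. We claim that every $b\in\Gamma_I$ satisfies
\begin{equation}\label{eq:space-step}
\varepsilon:=\min_{j\in I}\dist(b,\Gamma_{I\setminus\{j\}})\leq\frac{4m^2\det\Lambda}{Q_{\lfloor s/m\rfloor-1}}.
\end{equation}
Assume $\varepsilon>0$. By \eqref{eq:hastad}, for each $j\in I$ there is $\chi_j\in\Gamma_{I\setminus\{j\}}^*$ with $\chi_j^\top b\notin\Z$ and $\|\chi_j\|_2\leq4m^2/\varepsilon$. Then $\chi_j\in\Lambda^*$, and for $i\in I$ the number $\chi_j^\top a_i$ is an integer if and only if $i\neq j$.

Let $X$ be the lattice generated by all the $\chi_j$, and let $(\chi_j)_{j\in J}$ be a maximal linearly independent subfamily. Consider the homomorphism
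\[
X\to(\Q/\Z)^{I\setminus J},\qquad\chi\mapsto(\chi^\top a_i)_{i\in I\setminus J}.
\]
Its image $G$ is a direct product of $s-|J|\geq s-m$ non-trivial cyclic groups. Since $G$ is generated by at most $m$ elements, each prime divides the order of at most $m$ of these factors. Hence $|G|\geq Q_{\lfloor s/m\rfloor-1}^m$.

The kernel contains $\chi_j$ for all $j\in J$. Moreover, $X\subseteq\Lambda^*\subseteq(\det\Lambda)^{-1}\Z^m$, so $\det X\geq(\det\Lambda)^{-|J|}$. Hadamard's inequality gives
\[
|G|\leq\frac{\prod_{j\in J}\|\chi_j\|_2}{\det X}\leq\left(\frac{4m^2\det\Lambda}{\varepsilon}\right)^{|J|}.
\]
As $1\leq|J|\leq m$, the two estimates imply \eqref{eq:space-step}.

Starting from any $b\in S(A)$, apply \eqref{eq:space-step} repeatedly until at most $k-r$ columns outside $R$ remain. The total error is at most the sum of the right-hand sides over $s>k-r$. Each denominator occurs at most $m$ times and $Q_{l+1}\geq2Q_l$, which gives the bound.
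\end{proof}

In a half-space, we can no longer add arbitrary lattice vectors, but we can add one of $z$ and $-z$. This is enough for the exchange argument of \cite{ES,KOW}.

\begin{theorem}\label{thm:half}
If $\pos R$ is a half-space, then $\wapp_k(R)=O(2^{-k/m})$ as $k\to\infty$, with a constant that depends on $R$ and the norm.
\end{theorem}

\begin{proof}
Write $\pos R=\{v:f(v)\geq0\}$ for a linear function $f$. The columns of $R$ in $\ker f$ positively span $\ker f$, so they generate a lattice $\Lambda_0$ as a semigroup. Choose a column $u$ of $R$ with $f(u)>0$. The lattice $\Lambda':=\Lambda_0+\Z u$ has full rank, and every $z\in\Lambda'$ with $f(z)\geq0$ belongs to $S(R)$.

Let $A$ be an extension of $R$ and $b=Ax\in S(A)$. Let $I$ index the $s$ columns outside $R$ that $x$ uses, and put $v(J):=\sum_{i\in J}x_ia_i$ for $J\subseteq I$. Divide a fundamental parallelepiped of $\Lambda'$ into $l^m$ congruent cells, where $l:=\lceil2^{s/m}\rceil-1$. Since $l^m<2^s$, there are distinct $J,J'\subseteq I$ with
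\[
v(J)-v(J')=z+e,\qquad z\in\Lambda',\qquad\|e\|=O(2^{-s/m}).
\]
After interchanging $J$ and $J'$ if necessary, $f(z)\geq0$.

For large $s$ we may also assume $J\not\subseteq J'$. Indeed, if $J\subseteq J'$, then $f(z+e)\leq0$, so $0\leq f(z)\leq|f(e)|<f(u)$. This forces $f(z)=0$, and we can interchange the two sets again.

Now $b-v(J)+v(J')+z=b-e$ lies in $S(A)$ and has a representation with fewer than $s$ columns outside $R$. We repeat this step until at most $k-r$ such columns remain. The errors sum to $O(2^{-k/m})$.
\end{proof}

The rates in both theorems are attained for every choice of $R$.

\begin{proposition}\label{prop:fast}
Let $l:=\lceil(k+1)/m\rceil$, and use the $\ell_\infty$-norm.
\begin{enumerate}
\item[(a)] If $\pos R=\R^m$, then some extension $A$ of $R$ has $\app_k(A)\geq1/Q_l$.
\item[(b)] If $\pos R\neq\R^m$, then some extension $A$ of $R$ has $\app_k(A)\geq2^{-l}\geq\frac12\,2^{-k/m}$, with $\mu(A)$ bounded in terms of $R$ alone.
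\end{enumerate}
\end{proposition}

\section{General Cones: Generators of Bounded Length}\label{s:bounded}

We now drop all assumptions on the cone. We first measure the error on the scale of the longest generator.

\begin{theorem}\label{thm:bounded}
Let $A\in\R^{m\times n}$, $x\in\Z^n_{\geq0}$, and $k\geq m$. Let $c\in\R^n$ be such that $c^\top\xi$ is bounded above on $\{\xi\geq0:A\xi=Ax\}$. Then there is $y\in\Z^n_{\geq0}$ with $|\supp(y)|\leq k$, $c^\top y\geq c^\top x$, and
\[
\|Ay-Ax\|\leq1100\,m^2\,k^{\frac{m+1}{2m}}\,2^{-k/m}\,\mu(A).
\]
In particular, taking $c=0$, the right-hand side is an upper bound on $\app_k(A)$.
\end{theorem}

For fixed $m$, Proposition~\ref{prop:fast}(b) shows that this is optimal up to the factor $k^{(m+1)/(2m)}\leq k$. We do not know whether that factor can be removed.

Example~3 of \cite{KOW} shows that a basis fixed in advance may be useless in a non-simplicial cone. We instead choose a new basis at every step, and we choose it among the weighted columns $x_ia_i$. If this basis has maximal volume, the current solution contains enough copies of its columns to pay for an exchange. The proof is in Section~\ref{s:proof-bounded}.

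\section{General Cones: Generators of Arbitrary Length}\label{s:main}

Theorem~\ref{thm:bounded} gives no information on the scale $\rho(A)$ until $k$ exceeds $m\log_2(\mu(A)/\rho(A))$. Our main result has no such threshold.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every norm, every $A\in\R^{m\times n}$, and every $k\geq m$,
\[
\app_k(A)\leq C\,m\,k^{-1/m}\rho(A).
\]
If $\pos A=\pos B$ for an invertible $m\times m$ submatrix $B$ of $A$, then $\app_k(A)\leq C\,k^{-1/m}$ in the norm with unit ball $P(B)$.
\end{theorem}

We prove this in Section~\ref{s:proof-main}. A matching lower bound holds in every cone not covered by Section~\ref{s:fast}.

\begin{proposition}\label{prop:slow}
Let $R\in\Z^{m\times r}$ have full row rank, and suppose that $\pos R$ is neither $\R^m$ nor a half-space. Let $\Lambda:=R\Z^r$, and let $U$ be the unit ball of the norm. For every $k\geq m$ and every
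\[
0<\delta<\left(\frac{\det\Lambda}{(k+1)\vol U}\right)^{1/m},
\]
there is an extension $A$ of $R$ with $\app_k(A)\geq\delta$ and $\mu(A)=O(2^k)$. The implied constant depends only on $R$ and the norm.
\end{proposition}

Take $R$ to be the identity matrix, with $m\geq2$. In the $\ell_1$-norm we have $\rho(A)\leq1$ and $\vol U=2^m/m!$, so $\wapp_k(R)\geq\frac{m}{2e}(k+1)^{-1/m}$. In the norm with unit ball $P(R)$ we get $\wapp_k(R)\geq\frac12(k+1)^{-1/m}$. Hence both bounds in Theorem~\ref{thm:main} are optimal up to an absolute constant.

In \cite{KOW}, the planar instances with error of order $k^{-1/2}$ are taken to show that a size parameter such as $\mu$ is needed for the error to decrease with $k$. By Theorem~\ref{thm:main}, such a parameter is needed only to decrease faster than $k^{-1/m}$, and those instances are the worst possible up to a constant factor.

\begin{theorem}\label{thm:trichotomy}
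Let $R\in\Z^{m\times r}$ have full row rank, and fix a norm. As $k\to\infty$,
\begin{enumerate}
\item[(a)] $\wapp_k(R)=k^{-(1+o(1))k/m}$ if $\pos R=\R^m$;
\item[(b)] $\wapp_k(R)=\Theta(2^{-k/m})$ if $\pos R$ is a half-space;
\item[(c)] $\wapp_k(R)=\Theta(k^{-1/m})$ in all other cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Changing the norm affects only the constants. Part (a) follows from Theorem~\ref{thm:space} and Proposition~\ref{prop:fast}(a), because $\ln Q_l=(1+o(1))\,l\ln l$ by the prime number theorem. Part (b) follows from Theorem~\ref{thm:half} and Proposition~\ref{prop:fast}(b). Every extension satisfies $\rho(A)\leq\mu(R)$, so part (c) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:slow}.
\end{proof}

Theorems~\ref{thm:bounded} and \ref{thm:main} together also describe the transition between bounded and unbounded generators.

\begin{corollary}\label{cor:transition}
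Let $R$ be as in Proposition~\ref{prop:slow}. Let $k(\mu,\varepsilon)$ be the least $k$ such that $\app_k(A)\leq\varepsilon$ for all extensions $A$ of $R$ with $\mu(A)\leq\mu$. For all sufficiently large $\mu$ and sufficiently small $\varepsilon>0$,
\[
k(\mu,\varepsilon)=\Theta\left(\min\left\{\varepsilon^{-m},\ \log(\mu/\varepsilon)\right\}\right),
\]
with constants that depend only on $R$ and the norm.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:bounded} and \ref{thm:main} give the upper bound. Proposition~\ref{prop:fast}(b) gives $k(\mu,\varepsilon)=\Omega(\log(1/\varepsilon))$, and Proposition~\ref{prop:slow} gives $k(\mu,\varepsilon)=\Omega(\min\{\varepsilon^{-m},\log\mu\})$. The sum of these two expressions is at least the minimum in the statement.
\end{proof}

For integer matrices, an error below one is zero. This yields an integer Carath\'eodory bound that ignores all the long columns. For simplicial cones, a bound of this kind follows from the zero-sum argument in \cite[Lemma~2]{KOW}.

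\begin{corollary}\label{cor:exact}
Let $A\in\Z^{m\times n}$, let $\rho\geq2$ be an integer, and suppose that the columns with entries in $[-\rho,\rho]$ generate $\pos A$. Then every element of $S(A)$ has a representation with at most $(C'm\rho)^m$ columns, where $C'$ is an absolute constant. For every $m\geq2$, there are such matrices for which $\rho^m-1$ columns are needed.
\end{corollary}

\begin{proof}
In the $\ell_\infty$-norm, Theorem~\ref{thm:main} gives $\app_k(A)<1$ once $k>(Cm\rho)^m$. The example is at the end of Section~\ref{s:lower}.
\end{proof}

\begin{corollary}\label{cor:algorithm}
Fix $m$ and $\varepsilon>0$, and use the $\ell_\infty$-norm. Given $A\in\Z^{m\times n}$ and $b\in S(A)$, one can compute in polynomial time a vector $y\in\Z^n_{\geq0}$ with $\|Ay-b\|_\infty\leq\varepsilon\rho(A)$.
\end{corollary}

\begin{proof}
Let $k:=\max\{m,\lceil(Cm/\varepsilon)^m\rceil\}$. For each support of size at most $k$, minimize $\|Ay-b\|_\infty$ with Lenstra's algorithm \cite{Lenstra}. By Theorem~\ref{thm:main}, the best of these solutions has the required accuracy.
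\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}\label{s:proof-bounded}

Let $(v_i)_{i\in I}$ be a finite family in $\R^m$. We call $D\subseteq I$ a \emph{dominant basis} if the vectors $v_i$, $i\in D$, are linearly independent and every member of the family can be written as
\[
v_j=\sum_{i\in D}\alpha_{ji}v_i\qquad\text{with }|\alpha_{ji}|\leq1.
\]
It is classical that dominant bases exist. Among the bases of the linear span that are contained in the family, choose one of maximal volume and apply Cramer's rule.

Put $\mu:=\mu(A)$, which we may assume to be positive, and
\[
\varepsilon_s:=288\,m\,\mu\,s^{\frac{m+1}{2m}}\,2^{-s/m}.
\]
The next lemma provides an exchange that shrinks the support in both directions. We will let the objective choose the direction.

\begin{lemma}\label{lem:exchange}
Let $x\in\Z^n_{\geq0}$ have $s>m$ non-zero entries, and suppose that $\varepsilon_s<2m\mu$. Then there is $z\in\Z^n$ with $\|Az\|\leq\varepsilon_s$ such that $x+z$ and $x-z$ are non-negative and each has fewer than $s$ non-zero entries.
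\end{lemma}

\begin{proof}
Let $T:=2^{s/m}(12\sqrt{s})^{-(m+1)/m}$. Then $2m\mu/T\leq\varepsilon_s$, so $T>1$. The integer $l:=\lceil T\rceil-1$ satisfies $T/2\leq l<T$.

Put $v_i:=x_ia_i$ for $i\in\supp(x)$. Let $D$ be a dominant basis of this family, with coefficients $\alpha_{ji}$, and let $N:=\supp(x)\setminus D$. For $J\subseteq N$ and $i\in D$, put $\alpha_i(J):=\sum_{j\in J}\alpha_{ji}$, so that
\begin{equation}\label{eq:subsum}
\sum_{j\in J}v_j=\sum_{i\in D}x_i\alpha_i(J)\,a_i.
\end{equation}
Let $\xi(J)\in\R^{m+1}$ have the coordinates $|J|$ and $\alpha_i(J)$, $i\in D$, padded with zeros if $|D|<m$.

If $J$ is chosen uniformly at random, each coordinate of $\xi(J)$ has variance at most $s/4$. By Markov's inequality, at least $2^{|N|-1}\geq2^{s-m-1}$ sets $J$ have $\xi(J)$ within Euclidean distance $\sqrt{(m+1)s/2}$ of the mean. The half-open unit cubes of the integer grid that meet this ball lie in the concentric ball of radius $\sqrt{2(m+1)s}$. A ball of radius $t$ in $\R^d$ has volume at most $(2\pi et^2/d)^{d/2}$, so there are at most $(6\sqrt s)^{m+1}$ such cubes.

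Classify these sets $J$ by the cube containing $\xi(J)$ and, for each $i\in D$, by which of the $l$ intervals $[h/l,(h+1)/l)$ contains the fractional part $\{x_i\alpha_i(J)\}$. The number of classes is at most
\[
(6\sqrt s)^{m+1}l^m<(6\sqrt s)^{m+1}T^m=2^{s-m-1}.
\]
Hence two distinct sets $J,J'$ lie in the same class. Define
\[
z_i:=
\begin{cases}
x_i&\text{if }i\in J\setminus J',\\
-x_i&\text{if }i\in J'\setminus J,\\
\lfloor x_i\alpha_i(J')\rfloor-\lfloor x_i\alpha_i(J)\rfloor&\text{if }i\in D,\\
0&\text{otherwise.}
\end{cases}
\]
For $i\in D$ we have $|\alpha_i(J)-\alpha_i(J')|<1$, and thus $|z_i|\leq x_i$. So $x\pm z\geq0$. Since $|J|=|J'|$, both $J\setminus J'$ and $J'\setminus J$ are non-empty, and both $x+z$ and $x-z$ have smaller support than $x$. Finally, \eqref{eq:subsum} gives
\[
Az=\sum_{i\in D}\bigl(\{x_i\alpha_i(J)\}-\{x_i\alpha_i(J')\}\bigr)a_i,
\]
which has norm at most $m\mu/l\leq2m\mu/T\leq\varepsilon_s$.
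\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $E$ denote the claimed bound on the error. Suppose first that $E\geq m\mu$. Take an optimal vertex of $\max\{c^\top\xi:A\xi=Ax,\ \xi\geq0\}$. It has at most $m$ non-zero entries. Round each of them up or down so that the objective does not decrease. The error is at most $m\mu$.

Now let $E<m\mu$. Since $k\geq m$ and $(m+1)/(2m)\leq1$,
\[
\sum_{s>k}\varepsilon_s\leq\varepsilon_k\sum_{j\geq1}\Bigl(1+\frac jm\Bigr)2^{-j/m}
\leq\varepsilon_k\left(\frac{m}{\ln2}+\frac{m}{(\ln2)^2}\right)\leq E.
\]
In particular, Lemma~\ref{lem:exchange} applies for every $s>k$. As long as $x$ has more than $k$ non-zero entries, replace it by whichever of $x+z$ and $x-z$ has the larger objective value. The objective does not decrease, and each support size occurs at most once. The total error is therefore at most $E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof-main}

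We begin with an outline. Any long generator becomes short after subtracting a suitable integer combination of short generators. If negative coefficients were allowed on the short generators, we could therefore apply Theorem~\ref{thm:bounded} to the short remainders. The difficulty is that the given solution may not use the short generators at all.

We first create a reserve of them. We peel off dominant bases from the summands $x_ia_i$, one layer after another. Some block of consecutive layers can be replaced by short generators at a small error. Finding this block is the step that costs $\varepsilon^{-m}$ columns. Each layer in the block dominates all the summands that were not peeled off, so the reserve is large enough to shorten any one of them. To handle all of them at once, we record their use of the reserve in additional coordinates and apply Theorem~\ref{thm:bounded} in the larger space.

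The block is found by applying the pigeonhole principle to bounded partial sums, as in the proximity argument of Eisenbrand and Weismantel \cite{EW}. We need to keep the order of the layers, so we bound the partial sums by rounding, with the method of B\'ar\'any and Grinberg \cite{BG}.

\begin{lemma}\label{lem:rounding}
Let $u_1,\ldots,u_N\in\R^m$ have norm at most one, and let $\lambda_1,\ldots,\lambda_N\geq0$. There are integers $w_h\in\{\lfloor\lambda_h\rfloor,\lceil\lambda_h\rceil\}$ such that
\[
\Bigl\|\sum_{h\leq t}(w_h-\lambda_h)u_h\Bigr\|\leq m\qquad\text{for all }t\in[N].
\]
If every $u_h$ is a column of an invertible matrix $B$ and the unit ball is $P(B)$, then $m$ can be replaced by $1$.
\end{lemma}

\begin{proof}
We construct vectors $\xi^t\in\prod_{h\leq t}[\lfloor\lambda_h\rfloor,\lceil\lambda_h\rceil]$ that have at most $m$ non-integral entries and satisfy $\sum_{h\leq t}(\xi^t_h-\lambda_h)u_h=0$. To obtain $\xi^t$, append $\lambda_t$ to $\xi^{t-1}$. If there are now $m+1$ non-integral entries, move them along a linear dependence of the corresponding vectors until one becomes integral. Integral entries are never changed. Let $w:=\lfloor\xi^N\rfloor$. The $t$-th partial sum equals $\sum_{h\leq t}(w_h-\xi^t_h)u_h$. This sum has at most $m$ non-zero terms, each of norm at most one.

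For the second statement, treat each column of $B$ separately. Choose the $w_h$ belonging to that column so that their partial sums are the partial sums of the corresponding $\lambda_h$, rounded down.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove both statements together. For the first, we may assume $A\neq0$ and scale so that $\rho(A)=1$. We call a column \emph{short} if its norm is at most one, and we put $\sigma:=m$. For the second, the short columns are those of $B$, and $\sigma:=1$. In both cases the short columns generate $\pos A$, and Carath\'eodory's theorem followed by rounding gives $\app_m(A)\leq\sigma$.

We will show that there is an absolute constant $C_0$ with the following property:
\begin{equation}\label{eq:goal}
\begin{gathered}
\text{for }0<\varepsilon\leq\sigma,\text{ every }b\in S(A)\text{ is within distance }2\varepsilon\text{ of a non-negative}\\
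\text{integer combination of at most }(C_0\sigma/\varepsilon)^m\text{ columns.}
\end{gathered}
\end{equation}
This implies the theorem with $C=2C_0$. If $k\geq C_0^m$, take $\varepsilon:=C_0\sigma k^{-1/m}$. Otherwise, $\app_k(A)\leq\sigma\leq C_0\sigma k^{-1/m}$.

\medskip\noindent\textbf{Step 1: Peeling.}
Write $b=\sum_{i\in I}v_i$ with $v_i=x_ia_i\neq0$, and let $K:=\lfloor(3\sigma/\varepsilon)^m\rfloor$. For $t=1,\ldots,K$, let the layer $D_t$ be a dominant basis of the vectors indexed by $I\setminus(D_1\cup\cdots\cup D_{t-1})$. If the layers exhaust $I$, then $|I|\leq mK$ and $b$ itself is sparse enough. So assume that $J:=I\setminus(D_1\cup\cdots\cup D_K)$ is non-empty.

By Carath\'eodory's theorem, each vector in a layer can be written as
\[
v_i=\sum_{h=1}^m\lambda_{ih}u_{ih},\qquad\lambda_{ih}\geq0,
\]
with short columns $u_{ih}$.

\medskip\noindent\textbf{Step 2: Creating the reserve.}
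List the pairs $(i,h)$ layer by layer and apply Lemma~\ref{lem:rounding}. We obtain integers $w_{ih}\geq\lfloor\lambda_{ih}\rfloor\geq0$ such that the vectors
\[
e_t:=\sum_{i\in D_1\cup\cdots\cup D_t}\ \sum_{h=1}^m(w_{ih}-\lambda_{ih})u_{ih},\qquad t=0,\ldots,K,
\]
all have norm at most $\sigma$. By comparing volumes, a ball of radius $\sigma$ contains at most $(1+2\sigma/\varepsilon)^m<K+1$ points with pairwise distances greater than $\varepsilon$. Hence there are $0\leq p<q\leq K$ with $\|e_q-e_p\|\leq\varepsilon$.

Let $F:=D_{p+1}\cup\cdots\cup D_q$, and let $G$ be the union of the other layers. Then
\begin{equation}\label{eq:reserve}
\sum_{i\in F}\sum_{h=1}^mw_{ih}u_{ih}-\sum_{i\in F}v_i=e_q-e_p.
\end{equation}
Our reserve consists of the $w_{ih}$ copies of $u_{ih}$ for $(i,h)\in H:=D_q\times[m]$. Note that $|H|\leq m^2$.

\medskip\noindent\textbf{Step 3: Lifting the remaining summands.}
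Each $j\in J$ was still present when $D_q$ was chosen. Therefore
\[
v_j=\sum_{i\in D_q}\alpha_{ji}v_i=\sum_{(i,h)\in H}\alpha_{ji}\lambda_{ih}u_{ih},\qquad|\alpha_{ji}|\leq1.
\]
Round $\alpha_{ji}\lambda_{ih}$ towards zero to an integer $g^j_{ih}$, and put $\phi^j_{ih}:=\alpha_{ji}\lambda_{ih}-g^j_{ih}$. Then
\begin{equation}\label{eq:split}
v_j=\sum_{(i,h)\in H}(g^j_{ih}+\phi^j_{ih})u_{ih},\qquad
|g^j_{ih}|\leq\lfloor\lambda_{ih}\rfloor\leq w_{ih},\qquad|\phi^j_{ih}|<1.
\end{equation}
Let $d:=2m^2$. After padding with zeros, the vectors
\[
\hat a_j:=\left(\phi^j_{ih},\ \frac{g^j_{ih}}{w_{ih}+1}\right)_{(i,h)\in H},\qquad j\in J,
\]
lie in $[-1,1]^d$, however long the $v_j$ are.

Put $\eta:=\varepsilon/(2m^2)\leq1/2$. Apply Theorem~\ref{thm:bounded} in the $\ell_\infty$-norm to the matrix with columns $\hat a_j$, the all-ones vector, and $c=0$. It yields $y\in\Z^J_{\geq0}$ with
\begin{equation}\label{eq:lifted}
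|\supp(y)|=O\bigl(d\log(d/\eta)\bigr),\qquad
\Bigl\|\sum_{j\in J}(y_j-1)\hat a_j\Bigr\|_\infty\leq\eta,
\end{equation}
where the implied constant is absolute.

\medskip\noindent\textbf{Step 4: The approximation.}
For $(i,h)\in H$, define the integer $z_{ih}:=\sum_{j\in J}(y_j-1)g^j_{ih}$. By \eqref{eq:lifted}, $|z_{ih}|<w_{ih}+1$, and so $|z_{ih}|\leq w_{ih}$. Put $z_{ih}:=0$ for all other pairs. Then
\[
b':=\sum_{i\in G}v_i+\sum_{i\in F}\sum_{h=1}^m(w_{ih}-z_{ih})u_{ih}+\sum_{j\in J}y_jv_j
\]
is a non-negative integer combination of columns of $A$. By \eqref{eq:reserve} and \eqref{eq:split},
\[
b'-b=(e_q-e_p)+\sum_{(i,h)\in H}\Bigl(\sum_{j\in J}(y_j-1)\phi^j_{ih}\Bigr)u_{ih}.
\]
With \eqref{eq:lifted}, this gives $\|b'-b\|\leq\varepsilon+m^2\eta\leq2\varepsilon$.

Each layer contributes at most $m^2$ columns to $b'$. Since $\log(d/\eta)\leq d/\eta\leq4m^4\sigma/\varepsilon$, the total number of columns is at most
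\[
m^2K+|\supp(y)|\leq m^2(3\sigma/\varepsilon)^m+O(m^6\sigma/\varepsilon)\leq(C_0\sigma/\varepsilon)^m
\]
for a suitable absolute constant $C_0$. This proves \eqref{eq:goal}.
\end{proof}

\section{Instances that Attain the Rates}\label{s:lower}

It remains to prove Propositions~\ref{prop:fast} and \ref{prop:slow} and to give the example for Corollary~\ref{cor:exact}. The constructions adapt Example~2 and Propositions~1 and 3 of \cite{KOW} to an arbitrary matrix $R$. In this section, $e_1,\ldots,e_m$ denote the unit vectors. We need the following form of \cite[Lemma~4]{KOW}.

\begin{lemma}\label{lem:binary}
If $y_1,\ldots,y_l\in\Z_{\geq0}$ and $\sum_jy_j2^{j-1}\equiv2^l-1\pmod{2^l}$, then $\sum_jy_j\geq l$. Equality holds only if $y_1=\cdots=y_l=1$.
\end{lemma}

\begin{proof}
Whenever $y_j\geq2$, replace two copies of $2^{j-1}$ by one copy of $2^j$, or discard both if $j=l$. This preserves the congruence and lowers $\sum_jy_j$. The process ends with the binary expansion of $2^l-1$.
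\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
In both parts we add $ml>k$ columns to $R$ and let $b$ be their sum. We show that every representation of $b$ uses all the new columns. This suffices, because the semigroup will lie in $Q_l^{-1}\Z^m$ in part (a) and in $2^{-l}\Z^m$ in part (b).

(a) Let $q_1,\ldots,q_l$ be the first $l$ primes, and add the columns $e_i/q_j$ for $i\in[m]$ and $j\in[l]$. The denominator of $b_i$ is divisible by $q_j$, and $e_i/q_j$ is the only column whose $i$-th entry has this property.

(b) Let $f\neq0$ be a linear function that is non-negative on $\pos R$. After changing the signs of some coordinates, $f(e_i)\geq0$ for all $i$. Choose $h\in\Z^m$ with $h+[-1,1]^m\subseteq\pos R$. Then $f(h)\geq\sum_if(e_i)>0$. Add the columns
\[
a_{ij}:=h+2^{j-1-l}e_i,\qquad i\in[m],\ j\in[l].
\]
Suppose that $b=c+\sum_{i,j}y_{ij}a_{ij}$ with $c\in S(R)$ and $y_{ij}\in\Z_{\geq0}$. We have $f(b)<(ml+1)f(h)$ and $f(a_{ij})\geq f(h)$, so $\sum_{i,j}y_{ij}\leq ml$. Reading the $i$-th coordinate modulo $1$ gives $\sum_jy_{ij}2^{j-1}\equiv2^l-1\pmod{2^l}$ for each $i$. By Lemma~\ref{lem:binary}, every $y_{ij}$ equals one.
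\end{proof}

In a cone with two facets, one direction can be blocked on both sides. The next lemma uses this to force $N$ different columns into a representation, although all of them have the same residue modulo the lattice.

\begin{lemma}\label{lem:two-facets}
Let $R$ and $\Lambda$ be as in Proposition~\ref{prop:slow}. Let $g\in\Q^m$, $N\geq1$, and $\delta>0$ satisfy $\dist(jg,\Lambda)\geq\delta$ for all $j\in[N]$. Then $R$ has an extension $A$ with $N$ new columns, all in $g+\Lambda$ and of norm $O(2^N)$, with the following property. If $b$ is the sum of the new columns, then every non-negative integer combination $b'$ of columns of $A$ with $\|b'-b\|<\delta$ uses all $N$ new columns.
\end{lemma}

\begin{proof}
Let $\tau:=\max_{v\in\R^m}\dist(v,\Lambda)$. Then $\delta\leq\tau$, and after reducing $g$ modulo $\Lambda$ we have $\|g\|\leq\tau$.

The cone $\pos R$ is full-dimensional and has at least two facets. Hence two linearly independent linear functions $f_1,f_2$ are non-negative on it. Choose $u\in\Lambda$ with $f_1(u)>0>f_2(u)$. Replacing $u$ by a large multiple and rescaling $f_1$ and $f_2$, we may assume that
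\[
f_1(u)=1,\qquad f_2(u)=-1,\qquad|f_1(v)|,\,|f_2(v)|<\tfrac12\ \text{ whenever }\|v\|\leq\tau.
\]
Put $f:=f_1+f_2$. Choose $h\in\Lambda$ such that $f(h)\geq1$ and $\pos R$ contains the ball of radius $\|u\|+\tau$ around $h$. The vectors $u$ and $h$ depend only on $R$ and the norm. The new columns are
\[
a_i:=2^Nh+2^{i-1}u+g,\qquad i\in[N].
\]
They lie in $\pos R$, and $f$ takes the same value $\beta:=2^Nf(h)+f(g)\geq1$ on all of them.

Let $b'=c+\sum_iy_ia_i$ with $c\in S(R)$ and $y\in\Z^N_{\geq0}$, and suppose that $\|b'-b\|<\delta$. Put $\nu:=\sum_iy_i$. From
\[
(\nu-N)\beta\leq f(b'-b)<1
\]
we get $\nu\leq N$. Since $b-b'\in(N-\nu)g+\Lambda$, the assumption on $g$ rules out $\nu<N$. Thus $\nu=N$, and
\[
b'-b=c+tu,\qquad\text{where }t:=\sum_i(y_i-1)2^{i-1}\in\Z.
\]
Now $t\leq f_1(b'-b)<1$ and $-t\leq f_2(b'-b)<1$, so $t=0$. By Lemma~\ref{lem:binary}, $y_i=1$ for all $i$.
\end{proof}

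\begin{proof}[Proof of Proposition~\ref{prop:slow}]
For every integer $j\geq1$, multiplication by $j$ preserves the uniform probability measure on $\R^m/\Lambda$. Hence the closed set of all $g$ with $\dist(jg,\Lambda)\leq\delta$ for some $j\in[k+1]$ has measure at most
\[
\frac{(k+1)\,\delta^m\vol U}{\det\Lambda}<1.
\]
Its complement is open and non-empty, so it contains a rational point $g$. Apply Lemma~\ref{lem:two-facets} with $N=k+1$.
\end{proof}

Finally, we give the example for Corollary~\ref{cor:exact}. Let $m\geq2$, and let $R$ have the columns $\rho e_i-e_{i+1}$ for $i<m$, together with $\rho e_m$. Then $e_1$ has order $\rho^m$ in $\Z^m/\Lambda$. Apply Lemma~\ref{lem:two-facets} in the $\ell_\infty$-norm with $g=e_1$, $\delta=1$, and $N=\rho^m-1$. The resulting matrix is integral, its cone is generated by the columns of $R$, and the vector $b$ needs $\rho^m-1$ columns.

\begin{thebibliography}{99}

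\bibitem{AADO}
I.~Aliev, G.~Averkov, J.~A. De~Loera, and T.~Oertel.
Optimizing sparsity over lattices and semigroups.
In \emph{Integer Programming and Combinatorial Optimization (IPCO)}, 2020. arXiv:1912.09763.

\bibitem{AAJO}
I.~Aliev, G.~Averkov, W.~Jones, and T.~Oertel.
Optimal proximity bound and product function estimates in integer linear programming.
arXiv:2606.13579, 2026.

\bibitem{ADEOW}
I.~Aliev, J.~A. De~Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel.
The support of integer optimal solutions.
\emph{SIAM Journal on Optimization}, 28:2152--2157, 2018.

\bibitem{BG}
I.~B\'ar\'any and V.~S. Grinberg.
On some combinatorial questions in finite-dimensional spaces.
\emph{Linear Algebra and its Applications}, 41:1--9, 1981.

\bibitem{BCCJZ}
H.~Brinkop, H.~Chen, L.~Chen, K.~Jansen, and G.~Zhang.
Approximation algorithms for integer programming with resource augmentation.
arXiv:2512.24302.

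\bibitem{CFS}
W.~Cook, J.~Fonlupt, and A.~Schrijver.
An integer analogue of Carath\'eodory's theorem.
\emph{Journal of Combinatorial Theory, Series B}, 40:63--70, 1986.

\bibitem{DL}
Y.~Dubey and S.~Liu.
On the smallest support size of integer solutions to linear equations.
\emph{Mathematical Programming}, 2025.

\bibitem{ES}
F.~Eisenbrand and G.~Shmonin.
Carath\'eodory bounds for integer cones.
\emph{Operations Research Letters}, 34:564--568, 2006.

\bibitem{EW}
F.~Eisenbrand and R.~Weismantel.
Proximity results and faster algorithms for integer programming using the Steinitz lemma.
\emph{ACM Transactions on Algorithms}, 16, 2020. arXiv:1707.00481.

\bibitem{Hastad}
J.~H{\aa}stad.
Dual vectors and lower bounds for the nearest lattice point problem.
\emph{Combinatorica}, 8:75--81, 1988.

\bibitem{KOW}
S.~Kuhlmann, T.~Oertel, and R.~Weismantel.
Sparse approximation in lattices and semigroups.
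arXiv:2410.23990. Extended abstract in \emph{Integer Programming and Combinatorial Optimization (IPCO)}, 2025.

\bibitem{Lenstra}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Mathematics of Operations Research}, 8:538--548, 1983.

\end{thebibliography}

\end{document}
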